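\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\stat}{\mathrm{stat}}
\newcommand{\im}{\operatorname{Im}}

\title{\textbf{Consistency Without the Law:\\
What Symbolic Knowledge Is Worth to a World Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dobrin and Chmiel~\cite{dobrin} argue that, in a non-Gaussian world, only a
model that executes the true law can stay accurate over very long rollouts.
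Their symbolic model is handed the state, and their bound on learned models
concerns one training objective. We compare the best model that knows the law
with the best model that does not, when both see the same $N$ noisy
observations, and prove three results.
(1)~For every subexponential growth rate of the number of distinguishable
trajectories, we determine both worst-case horizons up to constant factors.
The gap can be exponential: there are fixed zero-entropy worlds on which the
symbolic horizon is at least of order $\sqrt N$ and the learned horizon is at
most of order $\log N$.
(2)~If the law and the rendering are analytic and the state has a density,
the gap is at most polynomial for lead times within the length of the record.
On every analytic world that a finite-precision simulator can follow for
polynomially many steps, one law-free model reaches horizon
$N/\mathrm{polylog}\,N$.
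(3)~On nondegenerate integrable and KAM worlds there is no gap. An explicit
spectral model that knows neither the law, the rendering nor the dimension has
the same horizon as the optimal symbolic model, including the leading
constant. For a small tolerance $\delta$, noise level $\sigma$ and $d$
frequencies, both horizons are asymptotic to
$\delta N^{3/2}/(\sigma\sqrt{12d})$. No model that must calibrate its time
scale exceeds the order $N^{3/2}$ on any flow with a Lipschitz signal.
\end{abstract}

\section{Introduction}

A World Model can be given the equations of its world, or it can be left to
learn from observation. How much further ahead can it predict in the first
case?

\paragraph{The case for symbolic models.}
Klindt, LeCun and Balestriero~\cite{klindt} showed that, within a class of
additive-noise worlds, LeJEPA recovers the latent state linearly exactly when
that state is Gaussian. Dobrin and Chmiel~\cite{dobrin} draw a conclusion about
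time. Assuming that representation biases add up coherently, they give a
statistically aligned model the horizon $\delta/\kappa$, where $\kappa$ is a
bias that no amount of data removes. Their Physics-Grounded Symbolic
Architecture (PGSA) has horizon $\delta/\mu$ on a non-expansive system, where
$\mu$ is machine precision. They conclude that symbolic grounding is the only
route to near-infinite temporal consistency outside the Gaussian case.

\paragraph{What that case leaves open.}
A bound for one objective does not bound all learned models. Moreover, a
symbolic model that watches the world through a sensor must infer the state,
and its horizon then depends on data too. To settle the question one needs
lower bounds that hold for every learner, and learners that compete with the
best possible use of the law.

\paragraph{This paper.}
We supply both. The answer depends on the complexity of the trajectories and
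the regularity of the law. Gaussianity of the state plays no role.

\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item \textbf{The price of not knowing the law.} To predict $t$ steps ahead, a
symbolic model needs about $t\log\Phi(t)$ observations in the worst case and a
statistical model needs about $t\,\Phi(t)$, where $\Phi$ counts trajectories
(Theorem~\ref{thm:price}).
\item \textbf{An unconditional separation.} The exponential gap occurs on fixed
non-chaotic worlds at every large sample size. It also occurs among
three-dimensional laws with bounded $C^r$ norm (Theorem~\ref{thm:sep}).
\item \textbf{Analytic laws are cheap to learn.} For analytic worlds with an
invariant density the price is at most polynomial. For analytic worlds on
which finite-precision simulation lasts polynomially long, a learned model
predicts almost as far ahead as it has observed
(Theorem~\ref{thm:analytic}, Proposition~\ref{prop:log}).
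\item \textbf{A ceiling for every architecture.} One uncalibrated time scale
limits the horizon to $O(N^{3/2})$ (Theorem~\ref{thm:ceiling}).
\item \textbf{Equal horizons in regular mechanics.} A law-free model attains
that order. On the pendulum, on Kepler orbits and on KAM tori, the ratio of the
symbolic horizon to its horizon tends to one (Theorem~\ref{thm:equal}).
\end{enumerate}

\section{The Temporal Consistency Problem}

\paragraph{Setup.}
A \emph{world} consists of a probability space $(Z,p)$, a law $W\colon Z\to Z$
that preserves $p$, and a measurable rendering $g$ from $Z$ to the unit ball of
$\R^D$. With $z\sim p$, the signal and the observations are
\[
  x_s=g(W^sz),\qquad y_s=x_s+\sigma\xi_s ,
\]
where the $\xi_s$ are independent standard Gaussian vectors. A model sees
$y_1,\dots,y_N$ and forecasts $x_{N+t}$. Its error and its horizon are
\[
  \epsilon(N,t)^2=\E\,|\hat x_{N+t}-x_{N+t}|^2,\qquad
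  T^*(N)=\min\{t\ge1:\epsilon(N,t)>\delta\}.
\]
This is the first-passage horizon of~\cite{dobrin}, measured on the noiseless
signal so that it does not depend on a model's internal coordinates.

\paragraph{Conventions.}
We fix $D$, $\sigma>0$ and $\delta\in(0,1/2]$. All models may use these
numbers, and constants $c,C>0$ may depend on them. Logarithms are natural
unless marked, and $\T=\R/2\pi\Z$.

\section{Symbolic and Statistical Models}

\begin{definition}[The two models]
The \emph{symbolic model} knows $(Z,p,W,g)$ and outputs
$\E[x_{N+t}\mid y_1,\dots,y_N]$. A \emph{statistical model} is any measurable
forecasting rule that is the same for all worlds under consideration.
\end{definition}

The symbolic model has the least possible error, so it is at least as good as
any PGSA with any perception module. A statistical model has no limit on
capacity or computation.

\begin{definition}[Trajectory count]
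Put $\eta=\delta^2/10$. The \emph{trajectory count} of a world at length $L$ is
the least size of a set $\mathcal C$ of length-$L$ sequences in the unit ball
with
\[
  \E\min_{c\in\mathcal C}\frac1L\sum_{s=1}^L|x_s-c_s|^2\le\eta^2 .
\]
A \emph{profile} is a nondecreasing function $S$ with
$S(1)\ge S_0:=(40/\eta^2)^4$ such that $L^{-1}\log S(L)$ is nonincreasing and
tends to zero.
\end{definition}

This is a version of the slow entropy of Katok and Thouvenot~\cite{katok} and
Ferenczi~\cite{ferenczi}.

\begin{definition}[Analytic and tame worlds]
A world is \emph{analytic} if $Z$ is a compact subset of $\T^n$ and $W$ is real
analytic near $Z$. This includes bounded regions of $\R^n$, after rescaling.
For large $L$, let $b(L)$ be the least integer $b\ge\log_2L$ such that every
simulation with error at most $2^{-b}$, in the initial state and in each step,
stays within $1/L$ of the true orbit for $L$ steps, for all $z\in Z$. The world
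is \emph{tame} if $b(L)=O(\log L)$.
\end{definition}

The usual Lipschitz error recursion gives $b(L)=O(L)$ in every analytic world.
Tameness says that a simulator of precision $\mu$ lasts for a power of $1/\mu$
steps. It covers the analytic non-expansive systems for which~\cite{dobrin}
obtains near-infinite consistency.

\begin{definition}[Regular worlds]\label{def:regular}
Let $1\le d'\le d$. A world is \emph{regular of type $(d,d')$} if, in some
coordinates $(\theta,\lambda)\in\T^d\times\R^{d'}$,
\[
  W(\theta,\lambda)=(\theta+\omega(\lambda),\lambda),\qquad
  g(\theta,\lambda)=\sum_{k\in\Z^d}a_k(\lambda)e^{ik\cdot\theta},
\]
and the following hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item The angle $\theta$ is uniform and independent of $\lambda$, which has a
density. The maps $\omega$ and $g$ are $C^\infty$ for $\lambda$ in an open set
of full probability.
\item Almost surely $J=D\omega(\lambda)$ has rank $d'$, and $\omega(\lambda)$
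is Diophantine: $\operatorname{dist}(k\cdot\omega,2\pi\Z)\ge c|k|^{-C}$ for
$k\ne0$, with constants depending on $\lambda$.
\item Almost surely $\Gamma=\sum_k|a_k|^2kk^{\top}$ is invertible.
\end{enumerate}
Mixtures of such worlds over further conserved parameters are also called
regular.
\end{definition}

Condition (iii) says that the rendering depends on every angular direction.
The Diophantine condition is automatic when $d'=d$. With an invariant density
and a smooth rendering satisfying (iii), examples with $d'=d$ include
librations of the pendulum, bound Kepler orbits ($d=1$), and integrable systems
with a nondegenerate frequency map. They also include the KAM tori of small
smooth perturbations of the latter, which form a Whitney-smooth family of
positive measure~\cite{poschel}.

\begin{definition}[The harmonic model]\label{def:harm}
Drop one observation if necessary so that $N=2h+1$, and index the record by
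$-h\le s\le h$. Put $F_q(\nu)=N^{-1}\sum_s(s/N)^qy_se^{-i\nu s}$.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item \emph{Peaks.} Repeatedly pick a maximizer $\nu_j$ of $|F_0|$ among the
frequencies at distance at least $N^{-1/2}$ from all earlier picks. Stop when
the maximum is below $1/\log N$. Put $A_j=F_0(\nu_j)$.
\item \emph{Refinement.} Put
$\tilde\nu_j=\nu_j+12\im\bigl(F_1(\nu_j)\cdot\bar A_j\bigr)/(N|A_j|^2)$.
\item \emph{Relations.} List the integer vectors $m$ with $|m|_1\le\log N$ for
which $m\cdot\tilde\nu$ is within $1/N$ of a multiple of $2\pi$. Let $\hat\nu$
be the vector nearest to $\tilde\nu$, in the norm
$(\sum_j|A_j|^2v_j^2)^{1/2}$, for which each $m\cdot\hat\nu$ equals that
multiple. If there is none, forecast $0$. Let $P$ be the orthogonal projection,
in the same norm, onto $\{v:m\cdot v=0\text{ for all listed }m\}$.
\item \emph{Rollout.} At time $s=h+t$, output the real part of
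\[
  \sum_jA_j\exp\Bigl(i\hat\nu_js-\frac{6\sigma^2s^2P_{jj}}{N^3|A_j|^2}\Bigr),
\]
projected onto the unit ball.
\end{enumerate}
\end{definition}

This is a statistical model. Its latent state rotates linearly, and its readout
fades each mode as the phase of that mode becomes uncertain.

\section{Main Results}

\subsection{Arbitrary Non-Chaotic Worlds}

For a profile $S$, let $\ell(t)$ be the least positive integer $\ell$ with
$\log S(\ell t)\le\ell$, and put
\[
  \Phi(t)=S\bigl(t\,\ell(t)\bigr).
\]
Thus $\Phi(t)$ counts trajectories at the first length where they carry at most
one nat of information per $t$ steps. It is nondecreasing, and
$\ell(t)=\lceil\log\Phi(t)\rceil$.

\begin{theorem}[The Price of the Law]\label{thm:price}
Consider all worlds whose trajectory count is at most $S(L)$ for every $L$. Let
$N_\sym(t)$ be the least $N$ for which the symbolic model has $T^*(N)>t$ on all
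of them. Let $N_\stat(t)$ be the least $N$ for which some statistical model
does. Then, with constants independent of $S$ and $t$,
\[
  c\,t\log\Phi(t)\le N_\sym(t)\le C\,t\log\Phi(Ct),\qquad
  c\,t\,\Phi(t)\le N_\stat(t)\le C\,t\,\Phi(Ct).
\]
\end{theorem}

Inverting these bounds determines both horizons up to constant factors;
Table~\ref{tab} gives two cases. A model with the law only has to identify
which trajectory it is on. In the worst case, a model without the law has to
have seen that trajectory before. The optimal statistical model is a form of
Lorenz's method of analogues~\cite{lorenz}.

\begin{theorem}[Exponential Separation]\label{thm:sep}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item For each $\alpha\in(0,1)$ there is a probability distribution on
zero-entropy laws, all with the same $Z$, $p$ and $g$, with the following
property. Every one of these worlds has $T^*_\sym(N)\ge cN^{1-\alpha}$. For
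every statistical model, almost every one has
$T^*(N)\le C(\log N)^{(1-\alpha)/\alpha}$ for all large $N$.
\item Fix $r\ge1$. For each large $t$ there is a family of smooth
three-dimensional worlds, with invariant densities, zero Lyapunov exponents and
$C^r$ norms bounded independently of $t$, on which the symbolic model achieves
$T^*>t$ from $O(t^2)$ observations. A statistical model needs at least
$e^{t/r}$ observations to do so on the whole family.
\end{enumerate}
\end{theorem}

So the kind of separation sought in~\cite{dobrin} exists, against every
architecture and with no assumption on how errors accumulate. The next theorem
shows that it requires laws unlike those in a registry of analytic formulas, or
a singular state distribution.

\subsection{Analytic Worlds}

\begin{theorem}[Learning an Analytic Law]\label{thm:analytic}
There is one statistical model with the following properties on every analytic
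world, of any dimension $n$. The constants depend on the world.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item If $p$ has a density and $g$ is analytic near $Z$, then for
$t\le L\le N/2$,
\[
  \epsilon_\stat(N,t)^2\le\epsilon_\sym(L,t)^2+C\,\frac{t\,b(2L)^{n+1}}{N}+o(1),
\]
where $o(1)\to0$ as $L\to\infty$, uniformly in $t$ and $N$.
\item If the world is tame, then for any $p$ and any measurable $g$,
\[
  T^*_\stat(N)\ge c\,N/(\log N)^{n+1}\qquad\text{for all large }N.
\]
\end{enumerate}
\end{theorem}

Part (a) allows the dynamics to be regular, chaotic or mixed. Since
$b(2L)=O(L)$, whatever the symbolic model achieves with $L$ observations at
lead times up to $L$ is matched, to any fixed accuracy, with $O(L^{n+2})$
observations and no law. Part (b) requires neither an injective rendering nor
any condition on the state distribution. Some power of the logarithm is
unavoidable in it.

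\begin{proposition}[A Logarithmic Loss Is Necessary]\label{prop:log}
Let $n\ge3$. Consider the volume-preserving laws
$(\theta,\varphi)\mapsto(\theta+\alpha,\varphi+f(\theta))$ on
$\T^{n-1}\times\T$, with $f$ analytic and $|f|\le1$ on
$\{|\im\theta|_\infty\le1\}$, rendered by $\cos\varphi$. The constants in
Theorem~\ref{thm:analytic}(b) are uniform on this class. For every statistical
model and every large $N$, some world in the class has
$T^*(N)\le CN/(\log N)^{n-2}$.
\end{proposition}

\subsection{Beyond the Length of the Record}

\begin{theorem}[Universal Temporal Ceiling]\label{thm:ceiling}
Let $(\phi_s)$ be a measurable flow preserving $p$, and suppose that
$|g(\phi_sz)-g(z)|\le V|s|$ for all $z$ and $s$. Let $\bar g$ be the time
average of $g$. Consider the world $(z,\tau)\mapsto(\phi_\tau z,\tau)$, in
which the time scale $\tau$ has a density and is independent of $z$. If
$t/N^{3/2}\to\infty$, then
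\[
  \liminf_{N\to\infty}\epsilon_\sym(N,t)^2\ge\E|g-\bar g|^2 .
\]
In particular, every model has $T^*(N)=O(N^{3/2})$ when
$\delta^2<\E|g-\bar g|^2$.
\end{theorem}

Beyond $N^{3/2}$ steps, therefore, a model that has had to measure its overall
rate constant does no better than the time average. To describe what happens at
that scale in a regular world, put
\[
  R_\Pi(u)=\E\sum_k|a_k|^2\Bigl(1-e^{-12\sigma^2u^2\,k^\top\Pi k}\Bigr),
\]
where the expectation is over the conserved parameters. Write $R_\stat$ for
$\Pi=\Gamma^{-1}$ and $R_\sym$ for $\Pi=J(J^\top\Gamma J)^{-1}J^\top$. Both
functions are continuous, strictly increasing and zero at $u=0$. They coincide
when $d'=d$.

\begin{theorem}[Equal Horizons]\label{thm:equal}
In a regular world of type $(d,d')$, let $t/N^{3/2}\to u\in[0,\infty)$. The
harmonic model and the symbolic model satisfy
\[
  \lim\epsilon_\stat(N,t)^2=R_\stat(u),\qquad
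  \liminf\epsilon_\sym(N,t)^2\ge R_\sym(u).
\]
If $R_\stat(u_\delta)=\delta^2$, then $T^*_\stat(N)\sim u_\delta N^{3/2}$, and
$u_\delta\sim\delta/(\sigma\sqrt{12d})$ as $\delta\to0$. If moreover $d'=d$,
then
\[
  \lim_{N\to\infty}\frac{T^*_\sym(N)}{T^*_\stat(N)}=1 .
\]
For any $d'\ge1$,
$\limsup_{\delta\to0}\limsup_{N\to\infty}T^*_\sym/T^*_\stat\le\sqrt{d/d'}$.
\end{theorem}

The reason is that a long forecast depends on the frequencies of the orbit. The
law lets a model read them from the shape of the orbit, with error of order
$N^{-1/2}$. Timing the orbit gives error of order $N^{-3/2}$ and needs no law.
The law also tells the model which spectral lines move together, but these
relations have integer coefficients, so Step~3 of the harmonic model recovers
them exactly.

Proofs of all results are in Appendix~\ref{app}.

\section{The Formal Comparison}

\begin{table}[ht]
\centering\small
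\begin{tabular}{@{}lll@{}}
\toprule
Worlds & Symbolic horizon & Statistical horizon\\
\midrule
Count $\le S_0e^{L^\alpha}$, worst case & $\asymp N^{1-\alpha}$ &
 $\asymp(\log N)^{(1-\alpha)/\alpha}$\\
Count $\le S_0L^a$, worst case & $\asymp N/\log N$ &
 $\asymp\bigl(N/(\log N)^a\bigr)^{1/(1+a)}$\\
Each tame analytic world & $\gtrsim N/\log N$ & $\gtrsim N/(\log N)^{n+1}$\\
Each regular world with $d'=d$ & $\sim u_\delta N^{3/2}$ &
 $\sim u_\delta N^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Horizons from $N$ observations, for $0<\alpha<1$ and $a>0$. In the
second row, $S_0$ is increased to $e^a$ if it is smaller.}\label{tab}
\end{table}

\subsection{Why Both Models Must See the Same Data}

Dobrin and Chmiel treat perception as an error that the symbolic model pays
once. That error still limits the horizon. Except in isochronous systems,
nearby regular orbits have different frequencies, so an initial error grows
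linearly with time. Its least possible size is set by the observations. The
lower bound in Theorem~\ref{thm:equal} accounts for this and grants the
symbolic model everything else: exact arithmetic, the exact law, the rendering
and the state distribution.

On this footing, the ratio $\kappa/\mu$ of~\cite{dobrin}, about
$4.5\times10^{13}$ in their example, is replaced by $1$ on orbital motion. For
a harmonic oscillator it is also $1$ if the stiffness has to be measured.

\section{Related Work}

\textbf{Universal prediction.}
Consistent prediction of stationary processes at a fixed lead time goes back to
Ornstein~\cite{ornstein}. Sharan et al.~\cite{sharan} bound the memory needed
for one-step prediction by mutual information, and study the exponential cost
of learning such predictors. Our upper bounds in Theorems~\ref{thm:price}
and~\ref{thm:analytic} use known devices: mirror averaging~\cite{juditsky},
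subsampling for delayed prediction~\cite{weinberger}, pointers into the
past~\cite{ziv}, and short descriptions of analytic
functions~\cite{kolmogorov}. The new point is the matching pair of horizon laws
for a growing lead time, and the resulting separation.

\textbf{Complexity of deterministic systems.}
McGoff and Nobel~\cite{mcgoff} relate zero entropy to consistent estimation
from noisy trajectories. Mauduit and Moreira~\cite{mauduit} count words of
prescribed subexponential complexity. Viswanath, Liang and
Serkh~\cite{viswanath} relate the predictability of chaotic signals to
recurrence. Kim~\cite{kim} studies how much initial-state precision a given
horizon requires, and Kolic, Sabuco and Farmer~\cite{kolic} measure numerically
how the horizon of a known model grows with the number of observations. Our
hard examples adapt Toeplitz sequences~\cite{jacobs} and Furstenberg's skew
products~\cite{furstenberg}.

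\textbf{Frequency estimation.}
The $N^{-3/2}$ rate for a frequency is classical~\cite{hannan}, as is pooling
the harmonics of one period~\cite{quinn}. The closest precedents for
Theorem~\ref{thm:equal} estimate the period of a function of unknown
shape~\cite{golubev,hall}, or the periods in a sum of such
functions~\cite{gassiat}. Frequency analysis and Fourier forecasting are
established numerical tools~\cite{laskar,lange}. Theorem~\ref{thm:equal} treats
a general smooth function on a torus of unknown dimension, and matches the
whole error curve of the optimal forecaster that knows the dynamics.

\section{Limitations}

\textbf{The task is to continue the observed trajectory.} A law also transfers
to unseen initial conditions and to interventions. We do not measure that
benefit.

\textbf{Exactly known frequencies are excluded.} If $d'=0$, as for a harmonic
oscillator whose constants are known exactly, the symbolic horizon can be
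infinite.

\textbf{The analytic exponents are not sharp.} The power of the logarithm in
the tame case lies between $n-2$ and $n+1$. We do not know the best exponent in
Theorem~\ref{thm:analytic}(a), and that part does not cover singular invariant
measures.

\textbf{The statistical models are not trained JEPAs.} The model of
Theorem~\ref{thm:analytic} averages over piecewise polynomial simulators and is
not computationally practical. We make no claim about what spectral alignment
learns, or about linear recovery of the state.

\textbf{The sharp constant is asymptotic.} Theorem~\ref{thm:equal} uses
Gaussian sensor noise and a smooth rendering. Its convergence is not uniform
near resonances.

\section{Conclusion}

Knowing the law can save exponentially many observations, and
Theorem~\ref{thm:price} gives the worst-case saving for every growth rate of
the trajectory count. That advantage comes from laws that store large tables.
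For analytic worlds with an invariant density it is at most polynomial within
the length of the record. For nondegenerate regular mechanics it disappears:
a learned model and a symbolic model given the same data have asymptotically
the same horizon.

\appendix
\section{Full Proofs}\label{app}

We begin with a standard aggregation bound~\cite{juditsky}, in the form we
need. Fix integers $t,m\ge1$ and $H\ge0$. For $1\le j\le m$ write
$X_j=x_{H+jt}$ and $Y_j=y_{H+jt}$. An \emph{expert} $a$ supplies forecasts
$f_{a,j}$ in the unit ball that depend only on $y_1,\dots,y_{H+(j-1)t}$. Experts
have prefix-free binary names, of length $|a|$.

\begin{lemma}[Aggregation]\label{lem:agg}
Let $c_\sigma=36+2\sigma^2$ and $N\ge H+(m-1)t$. There is a forecaster, built
from the experts alone, such that in every world, and for every expert $a$
chosen as a measurable function of $z$,
\[
  \epsilon(N,t)^2\le\frac1m\,\E\Bigl[\sum_{j=1}^m|f_{a,j}-X_j|^2
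  +c_\sigma|a|\Bigr].
\]
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:agg} (Aggregation)}

Put $\beta=1/c_\sigma$. Let $w_{a,j}$ be probability weights proportional to
$2^{-|a|}\exp(-\beta\sum_{i<j}|f_{a,i}-Y_i|^2)$, and set
\[
  \hat X_j=\sum_aw_{a,j}f_{a,j},\qquad
  U_j=\sum_aw_{a,j}\exp\bigl(\beta|\hat X_j-Y_j|^2-\beta|f_{a,j}-Y_j|^2\bigr).
\]
Condition on $z$ and the earlier observations, and write
$v_a=f_{a,j}-\hat X_j$. Integrating the noise in $Y_j$ gives
$\E U_j=\sum_aw_{a,j}e^{s_a}$, where
\[
  s_a=-2\beta\,v_a\cdot(\hat X_j-X_j)-\beta(1-2\beta\sigma^2)|v_a|^2 .
\]
We have $|s_a|\le6\beta|v_a|\le1$, so $e^{s_a}\le1+s_a+36\beta^2|v_a|^2$. Since
$\sum_aw_{a,j}v_a=0$, the choice of $\beta$ gives $\E U_j\le1$. Hence
$\E\log U_j\le0$. The product of the $U_j$ telescopes, and Kraft's inequality
gives, for every $a$,
\[
  \sum_j\log U_j\ge-|a|\log2
  +\beta\sum_j\bigl(|\hat X_j-Y_j|^2-|f_{a,j}-Y_j|^2\bigr).
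\]
Take expectations. The noise terms cancel, so $m^{-1}\sum_j\E|\hat X_j-X_j|^2$
obeys the stated bound.

The rule $\hat X_j$ maps $H+(j-1)t$ observations to a forecast $t$ steps past
the last of them. Apply each rule to the end of the actual record and average
over $j$. By stationarity each rule keeps its error, and convexity finishes the
proof. $\square$

\subsection*{Proof of Theorem~\ref{thm:price} (The Price of the Law)}

The upper bounds increase with $t$, so it suffices to treat a single lead time
$t$. Let $B$ be a large integer, and put $\Phi=\Phi(Bt)$, $\ell'=B\,\ell(Bt)$
and $H=0$. Take a codebook of size at most $\Phi$ for length $\ell't$. On some
residue class of times modulo $t$, the nearest codeword has expected mean
square error at most $\eta^2$. Restrict the codewords to that class. By
stationarity, they approximate any window $(X_j,\dots,X_{j+\ell'-1})$ with
expected mean square error at most $\eta^2$.

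\textbf{Symbolic upper bound.} Use the codewords as experts, with $m=\ell'$.
Their names have length at most $2\ell(Bt)$. Lemma~\ref{lem:agg} gives
$\epsilon^2\le\eta^2+2c_\sigma/B\le\delta^2$ for large $B$, from
$\ell't\le2Bt\log\Phi$ observations.

\textbf{Statistical upper bound.} Take $m=B^2\lceil\Phi\rceil$ and
$K=\lceil D\sigma^2/\eta\rceil$. An expert specifies an offset, which cuts the
$m$ rounds into windows of length $\ell'$ and at most $2\ell'$ remaining rounds.
It predicts $0$ on the remaining rounds. For the window starting at $j$, it
either predicts $0$ or lists distinct starts $j_1,\dots,j_K<j$. In the second
case it predicts $X_{j+i}$ by $K^{-1}\sum_qY_{j_q+i}$, projected onto the unit
ball. Such an expert has a name with
\[
  |a|/m=O(K\log m/\ell')=O(K\log B/B).
\]

Call a start \emph{good} if its window has mean square distance at most $\eta$
from its nearest codeword. By Markov's inequality, at most $\eta m$ starts fail
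to be good, in expectation. Call a good start \emph{matched} if at least $K$
earlier good starts have the same nearest codeword. At most $K\Phi$ good starts
are unmatched. Choose the offset with the fewest starts that are not matched.
The windows at those starts cover at most $\eta m+K\Phi$ rounds in expectation.

On matched windows, list $K$ earlier good starts with the same codeword.
Elsewhere predict $0$. These choices depend only on $z$. The expected loss per
round is at most $4\eta+D\sigma^2/K\le5\eta$ on a matched window, and at most
$1$ elsewhere. Lemma~\ref{lem:agg} gives
\[
  \epsilon^2\le6\eta+\frac{K\Phi+2\ell'}{m}+O(K\log B/B)\le\delta^2
\]
for large $B$, from $mt$ observations.

\textbf{The hard worlds.} Given a table $r\in\{\pm1\}^{\Z/M\Z}$, let
$Z=\Z/Mt\Z\times\{\pm1\}$ with the uniform distribution. Put $g(i,x)=x$, viewed
as a multiple of a fixed unit vector, and
\[
  W(i,x)=\begin{cases}(i+1,\;x\,r_{i/t})&\text{if }t\mid i,\\
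  (i+1,\;x)&\text{otherwise.}\end{cases}
\]
We bound the trajectory count. Let $\Delta=\lfloor\eta^2t/4\rfloor$. As
codewords, use the signals of states whose residue $i\bmod t$ is a multiple of
$\Delta+1$. There are at most $5/\eta^2$ such residues. Every state reaches one
of them in at most $\Delta$ backward steps. This shift changes $x_s$ only if the
table was used in the preceding $\Delta$ steps, so the mean square error is at
most $4\Delta/t\le\eta^2$. A codeword is determined by its residue, its initial
sign, and either its table position or the entries it uses. With $A=20/\eta^2$,
the count is therefore at most $A\min(M,2^{L/t})$.

Let $M$ be the largest power of two not exceeding $\Phi(t)/A$. Since
$\Phi(t)\ge(2A)^4$, we have $M\ge\Phi(t)/(2A)\ge\Phi(t)^{3/4}$. For
$L\ge t\ell(t)$ the count is at most $\Phi(t)\le S(L)$. For $L\le t\ell(t)$,
minimality of $\ell(t)$ and the two monotonicity properties of $S$ give
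$S(L)\ge e^{L/t-1}$. The count is then at most $2A\,S(L)^{\log2}\le S(L)$. So
all these worlds belong to the class.

\textbf{Lower bounds.} The record involves at most $\lceil N/t\rceil$
consecutive table entries, and $x_{N+t}$ is $x_N$ times the next entry.

Suppose that $N\le(M-1)t$, and choose the table at random. The next entry is
independent of the record and of $x_N$. Every statistical model therefore has
$\epsilon(N,t)^2\ge1$ on average, and hence for some table.

For the symbolic model, take $r$ to be a de Bruijn cycle, in which each word of
length $\log_2M$ occurs exactly once. If $N\le(\log_2M-1)t$, the next entry is a
fair sign even given $i\bmod t$ and $x_1,\dots,x_N$. Again
$\epsilon(N,t)^2\ge1$. $\square$

\subsection*{Proof of Theorem~\ref{thm:sep} (Exponential Separation)}

\textbf{Part (a).} Put $m_j=\lceil2^{j\alpha/(1-\alpha)}\rceil$ and
$M_j=2^{m_j}$. Draw tables $r_j\in\{\pm1\}^{\Z/M_j\Z}$, $j\ge1$, of independent
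fair signs. Let $\theta$ be a Haar-distributed $2$-adic integer and $x$ an
independent fair sign. For $\theta\ne0$, write $\theta=2^{j-1}+2^j\theta'$ and
set
\[
  W(\theta,x)=\bigl(\theta+1,\;x\,r_j(\theta'\bmod M_j)\bigr),\qquad
  g(\theta,x)=x .
\]
Table $j$ is used once in every $2^j$ steps, and its entries are read in order.

Choose the least $q$ with $2^q\ge4L/\eta^2$. Outside an event of probability
$\eta^2/4$, a window of length $L$ uses only tables $j\le q$. It is then
determined by its first sign, by $\theta\bmod2^q$, and, for each table, by
either the position in it or the entries read. This takes at most
\[
  1+2q+\sum_j\min(m_j,L2^{-j})=O(L^\alpha)
\]
bits. The same count holds at any accuracy and with any finite number of digits
of $\theta$ added to the signal, so the entropy is zero.
Theorem~\ref{thm:price}, with $S(L)=e^{CL^\alpha}$, gives
$T^*_\sym(N)\ge cN^{1-\alpha}$.

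Fix a statistical model. We may assume that its forecasts lie in $[-1,1]$. For
$N\ge2$, take the least $j$ with $M_j\ge N^3$, and put
$t=2^j=O((\log N)^{(1-\alpha)/\alpha})$. Exactly one entry of table $j$ is read
between times $N$ and $N+t$. Conditioning on its index gives
\[
  \rho_N:=\E[\hat x_{N+t}\,x_{N+t}\mid\text{tables}]
  =\frac1{M_j}\sum_ir_j(i)\,h_i ,
\]
where $|h_i|\le1$ and $h_i$ depends on table $j$ only through the $N$ entries
preceding $i$. Since $M_j>2N$, two distinct indices cannot each be among the $N$
preceding the other. The summands are thus orthogonal, and
$\E\rho_N^2\le N^{-3}$. It follows that $\rho_N\to0$ almost surely. Finally,
$\epsilon(N,t)^2\ge1-2\rho_N>\delta^2$ for all large $N$.

\textbf{Part (b).} Fix a smooth $B\colon\T\to[0,1]$ that equals $0$ on
$[-2.9,2.9]$ and $1$ on $[3,2\pi-3]$. Put $M=\lfloor e^{t/r}\rfloor$ and
$\alpha=2\pi/t$. Given signs $(s_j)_{j\in\Z/M\Z}$, let
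$\psi\colon\R/2\pi M\Z\to[-1,1]$ equal $s_j$ within distance $3.1$ of $2\pi j$,
with a fixed smooth interpolation in the gaps. On $\T^2\times\R$, define
\[
  W(\theta_1,\theta_2,v)=\Bigl(\theta_1+\alpha,\ \theta_2+\tfrac\alpha M,\
  e^{-t(B(\theta_1+\alpha)-B(\theta_1))}v
  +e^{-t}\bigl(\psi(M\theta_2+\alpha)-\psi(M\theta_2)\bigr)\Bigr).
\]
Since $t\alpha=2\pi$ and $e^{-t}M^r\le1$, its $C^r$ norm on $\{|v|\le2\}$ is
bounded independently of $t$. Let $Z$ consist of the points
\[
  \bigl(u+\beta,\ u/M,\ e^{-tB(u+\beta)}(\psi(u)+\gamma)\bigr),\qquad
  u\in\R/2\pi M\Z,\quad|\beta|,|\gamma|\le0.01 .
\]
For large $t$, $\psi(u+\alpha)\ne\psi(u)$ implies $B(u+\beta+\alpha)=1$. So $W$
acts on $Z$ by $u\mapsto u+\alpha$. The exponents vanish, and the uniform
distribution of $(u,\beta,\gamma)$ gives an invariant density. Take
$g=v/1.01$.

The signal is $O(t)$-Lipschitz in $(u,\beta,\gamma)$, uniformly in time. A grid
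of $O(Mt^3)$ initial states therefore approximates all trajectories within
$\eta$. These experts have names of length $O(t)$, so Lemma~\ref{lem:agg} gives
error at most $\delta$ at each lead time up to $t$ from $O(t^2)$ observations.

Now take independent fair signs and $N\le(M-2)t$. With probability above $0.9$,
the value of $u$ at time $N+t$ is within $2.89$ of some $2\pi j$. The target is
then $(s_j+\gamma)/1.01$, and $s_j$ has not affected the record. The average
squared error is at least $0.9/1.01^2>\delta^2$. $\square$

\subsection*{Proof of Theorem~\ref{thm:analytic} (Learning an Analytic Law)}

Take $H=\lfloor N/2\rfloor$ and $m=\lfloor N/(2t)\rfloor+1$ in
Lemma~\ref{lem:agg}, so that $1/m\le2t/N$.

An expert names a dimension and two maps $\tilde W,\tilde g$ that are polynomial
on the cubes of a dyadic grid, with dyadic rational coefficients. Values of
$\tilde g$ are projected onto the unit ball. There are two kinds of expert.
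\begin{itemize}[itemsep=1pt,topsep=2pt]
\item The first kind also names a length $L\le H$ and a rational histogram
$\tilde p$. It forecasts by the posterior mean in the surrogate model
$(\tilde p,\tilde W,\tilde g)$, treating the last $L$ observations as that
model's record.
\item The second kind also names a grid point $\tilde z$, and forecasts
$\tilde g(\tilde W^{H+jt}\tilde z)$ in round $j$.
\end{itemize}
This list does not depend on the world.

A map analytic near $Z$ can be approximated within $2^{-b}$, on a fixed
neighbourhood of $Z$, with a name of length $O(b^{n+1})$~\cite{kolmogorov}.
Indeed, on a fixed fine grid, Cauchy's estimates show that Taylor polynomials
of degree $O(b)$ suffice. They have $O(b^n)$ coefficients of $O(b)$ bits each.

\textbf{Part (a).} Approximate $W$ and $g$ in this way with $b=b(2L)$.
Histograms are dense in $L^1$. We can therefore choose $\tilde p$, with a name
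of length $O(\log L)$, at total variation distance $o(1)$ from $p$.

For $z\in Z$, the true and surrogate signals differ by $O(1/L)$ up to time
$2L$. Given $z$, the laws of their first $L$ observations are then at total
variation distance $O(L^{-1/2})$. So every forecaster with values in the unit
ball has the same squared error in the two models, up to a uniform $o(1)$. Our
expert is optimal in the surrogate model. Its true squared error is thus at
most $\epsilon_\sym(L,t)^2+o(1)$, in every round by stationarity. Its name has
length $O(b(2L)^{n+1})$, and Lemma~\ref{lem:agg} gives (a).

\textbf{Part (b).} Choose a trigonometric polynomial $g_0$ with
$\|g-g_0\|_{L^2(p)}\le\delta/4$. Take an expert of the second kind that
approximates $W$, $g_0$ and $z$ within $2^{-b(2N)}$. For $t\le N$, all rounds
occur by time $2N$. By invariance of $p$, the expert has root mean square error
at most $\delta/4+O(1/N)$ in each round. Hence, for large $N$,
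\[
  \epsilon_\stat(N,t)^2\le\delta^2/4+Ct(\log N)^{n+1}/N ,
\]
which proves (b). A model that knows $W$ and $g_0$ only needs to name
$\tilde z$, in $O(\log N)$ bits. This gives the symbolic entry in the third row
of Table~\ref{tab}. $\square$

\subsection*{Proof of Proposition~\ref{prop:log} (A Logarithmic Loss Is Necessary)}

In this class $f$ has a uniform Lipschitz constant. Errors of size $\mu$ grow to
$O(L^2\mu)$ in $L$ steps, so $b(L)=O(\log L)$ uniformly. The description lengths
in the preceding proof are also uniform, with $g_0=g$.

For the lower bound, put $d=n-1$, $K=\lfloor\log N/(2d)\rfloor$, $Q=2K+1$ and
$\ell=2\lceil\log N\rceil$. Let $q$ be the largest odd integer with
$q\ell\le Q^d$, so that $q\asymp(\log N)^{n-2}$. Let $\varkappa$ be the
probability density on $\T$ proportional to
\[
  \Bigl(\frac{\sin(qu/2)}{q\sin(u/2)}\Bigr)^{\ell}.
\]
It is a trigonometric polynomial of degree at most $(Q^d-1)/2$. The displayed
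function is at most $N^{-2}$ for $9/q\le|u|\le\pi$, and its integral is at least
$c/(q\ell)$. So $\varkappa$ has mass at most $N^{-3/2}$ outside $[-9/q,9/q]$.

Cut $\T$ into $\lfloor q/20\rfloor$ cells of equal length $w\ge125/q$. Let
$\chi$ take independent uniform values in $\{0,\pi\}$ on the cells, and write
$\psi=\varkappa*\chi=\sum_jc_je^{iju}$. With $v=(1,Q,\dots,Q^{d-1})$, the map
$k\mapsto k\cdot v$ is a bijection from $\{|k|_\infty\le K\}$ onto the integers
of absolute value at most $(Q^d-1)/2$. Define
\[
  \Psi(\theta)=\sum_{|k|_\infty\le K}c_{k\cdot v}e^{ik\cdot\theta},\qquad
  \alpha=\frac{\pi v}{2N},\qquad f(\theta)=\Psi(\theta+\alpha)-\Psi(\theta).
\]
On the complex strip, $|f|=O(Q^{2d}e^{dK}/N)=o(1)$. Since $\Psi(uv)=\psi(u)$,
the distribution of $(uv,\psi(u))$ for uniform $u$ is invariant, and the signal
is $x_s=\cos\psi(u+\pi s/(2N))$.

The record covers an arc of length at most $\pi/2$. At lead time
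$t=\lceil4Nw/\pi\rceil=O(N/q)$, the target lies in a cell at distance at least
$w$ from that arc. Condition on $u$ and on all the other cells. Changing the
value of this cell moves each recorded signal by $O(N^{-3/2})$, so it changes
the law of the record by $o(1)$ in total variation. With probability at least
$0.85$, the target is at least $9/q$ from the ends of its cell. It then equals
$1$ or $-1$, up to $o(1)$, according to the value of the cell. The average
squared error is therefore at least $0.85-o(1)>\delta^2$. $\square$

\subsection*{Proof of Theorem~\ref{thm:ceiling} (Universal Temporal Ceiling)}

Choose $w=w_N$ with $wN^{3/2}\to0$ and $wt\to\infty$. Cut $\R$ into intervals of
length $w$, and reveal to the forecaster both $z$ and the interval containing
$\tau$. This can only lower its error.

Replace the density of $\tau$ by its averages over the intervals. Then generate
the record using the left endpoint of the interval in place of $\tau$. The first
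change is $o(1)$ in $L^1$. The second has Kullback--Leibler divergence at most
$V^2w^2N^3/(2\sigma^2)=o(1)$. As the loss is bounded, the optimal squared error
changes by $o(1)$.

The record now carries no further information. The target is $g(\phi_sz)$, with
$s$ uniform on a known interval of length $U=(N+t)w\to\infty$. By invariance of
$p$, its expected conditional variance is
\[
  \E|g|^2-\E\Bigl|\frac1U\int_0^Ug(\phi_sz)\,ds\Bigr|^2 .
\]
By the mean ergodic theorem this tends to
$\E|g|^2-\E|\bar g|^2=\E|g-\bar g|^2$. The argument applies along any
subsequence of $N$, which gives the bound on the horizon. $\square$

\subsection*{Proof of Theorem~\ref{thm:equal} (Equal Horizons)}

Index the record from its centre, as in Definition~\ref{def:harm}. For even
$N$, we give the symbolic model one extra past observation. Let $\theta$ be the
angle at time $0$. The target time $t'=h+t$ satisfies $t'/N^{3/2}\to u$. Write
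$\partial g$ for the derivative of $g$ in $\theta$, so that
$\Gamma=\int\partial g^\top\partial g\,d\theta$. Uniform equidistribution of an
irrational rotation, with partial summation, gives for almost every $\lambda$
\begin{equation}\label{eq:info}
  N^{-3}\sum_{|s|\le h}s^2\,(\partial g^\top\partial g)(\theta+s\omega)
  \longrightarrow\Gamma/12\qquad\text{uniformly in }\theta .
\end{equation}
In Steps 1--4 we fix the conserved parameters. This is enough by bounded
convergence. Put $b_k=a_ke^{ik\cdot\theta}$. The notation $\tilde O(N^{-c})$
allows factors that are powers of $\log N$.

\textbf{Step 1: the peaks.} Let $Z_q$ be the contribution of the noise to $F_q$.
A Gaussian union bound on a fine grid shows that
$\sup_\nu|Z_q(\nu)|\le N^{-1/2}\log N$ for $q=0,1,2$, with probability tending
to one. We work on this event. With
$\mathcal D_q(\nu)=N^{-1}\sum_s(s/N)^qe^{i\nu s}$,
\[
  F_q(\nu)=\sum_kb_k\mathcal D_q(k\cdot\omega-\nu)+Z_q(\nu),\qquad
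  |\mathcal D_q(\nu)|\le\min\Bigl(1,\frac{C}{N\operatorname{dist}(\nu,2\pi\Z)}\Bigr).
\]
For a small $\beta>0$, the frequencies $k\cdot\omega$ with $|k|\le N^\beta$ are
$N^{-1/10}$-separated. By smoothness, the remaining coefficients have total size
$O(1/N)$. Around each of these frequencies take the arc of radius
$N^{-1/2}/3$. Outside the arcs, $|F_0|=\tilde O(N^{-1/2})$. On the arc of $k$,
\begin{equation}\label{eq:local}
  F_q(\nu)=b_k\mathcal D_q(k\cdot\omega-\nu)+Z_q(\nu)+O(N^{-9/10}).
\end{equation}
So every pick lies in an arc and maximizes $|F_0|$ there, and no arc is picked
twice. The picks are indexed by a set $\mathcal K\subset\Z^d$ with
\begin{equation}\label{eq:K}
  \{k:|a_k|\ge2/\log N\}\subset\mathcal K\subset\{k:|a_k|\ge1/(2\log N)\}.
\end{equation}
The $a_k$ decay faster than any power, so
$\max_{k\in\mathcal K}|k|=(\log N)^{o(1)}$. For large $N$, $\mathcal K$ spans
$\R^d$, because $\Gamma$ is invertible.

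\textbf{Step 2: the refinement.} Differences of frequencies are taken in
$(-\pi,\pi]$. Put $v_k=N(k\cdot\omega-\nu_k)$. Comparing $|F_0(\nu_k)|$ with
$|F_0(k\cdot\omega)|$ gives $1-|\mathcal D_0(v_k/N)|=\tilde O(N^{-1/2})$. The
left side is at least $c\min(1,v_k^2)$, so $v_k=\tilde O(N^{-1/4})$. Now
\[
  \mathcal D_0(v/N)=1+O(v^2),\qquad
  \mathcal D_1(v/N)=\frac{iv}{12}+O(|v|^3+|v|N^{-2}),\qquad Z_1'=-iNZ_2 .
\]
Substituting in \eqref{eq:local} yields
\[
  A_k=b_k+\tilde O(N^{-1/2}),\qquad
  F_1(\nu_k)=\frac{ib_kv_k}{12}+Z_1(k\cdot\omega)+\tilde O(N^{-3/4}).
\]
Hence, uniformly in $k\in\mathcal K$,
\begin{equation}\label{eq:err}
  e_k:=\tilde\nu_k-k\cdot\omega
  =\frac{12\im\bigl(Z_1(k\cdot\omega)\cdot\bar b_k\bigr)}{N|a_k|^2}
  +\tilde O(N^{-7/4}).
\end{equation}

\textbf{Step 3: the relations.} Let $|m|_1\le\log N$. If $\sum_km_kk=0$, then
$m\cdot\tilde\nu$ is within $\tilde O(N^{-3/2})$ of $2\pi\Z$. Otherwise, the
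Diophantine condition keeps it at distance at least $(\log N)^{-C}$. The model
therefore lists exactly the true relations with $|m|_1\le\log N$.

These span all real relations among the elements of $\mathcal K$. To see this,
fix a basis of $\R^d$ inside $\mathcal K$. Cramer's rule relates each other
element to that basis with integer coefficients of size $(\log N)^{o(1)}$.

It follows that $P$ is the weighted projection onto
$\{(k\cdot\Delta)_{k\in\mathcal K}:\Delta\in\R^d\}$. With
$\hat\Gamma=\sum_{k\in\mathcal K}|A_k|^2kk^\top$, which tends to $\Gamma$,
\[
  \hat\nu_k-k\cdot\omega=k\cdot\Delta,\qquad
  \Delta=\hat\Gamma^{-1}\sum_{k\in\mathcal K}|A_k|^2e_k\,k,\qquad
  \frac{P_{kk}}{|A_k|^2}=k^\top\hat\Gamma^{-1}k .
\]
Insert \eqref{eq:err} and extend the sum to all of $\Z^d$. By \eqref{eq:K}, the
added terms of $N^{3/2}\Delta$ are bounded by a constant times
$\sum_{|a_k|<2/\log N}|k||a_k|\sqrt N\,|Z_1(k\cdot\omega)|$, whose expectation
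tends to zero. Since
$\sum_kk\im(\xi\cdot\bar b_ke^{-isk\cdot\omega})
=\partial g(\theta+s\omega)^\top\xi$ for real $\xi$, we obtain
\[
  N^{3/2}\Delta=\zeta_N+o_P(1),\qquad
  \zeta_N=12\sigma\,\Gamma^{-1}N^{-3/2}\sum_ss\,
  \partial g(\theta+s\omega)^\top\xi_s .
\]
Given $\theta$, the vector $\zeta_N$ is a centred Gaussian. By \eqref{eq:info}
its covariance tends to $12\sigma^2\Gamma^{-1}$, uniformly in $\theta$. So
$(\theta,\zeta_N)$ converges in total variation to $(\theta,\zeta)$, with
$\zeta\sim\mathcal N(0,12\sigma^2\Gamma^{-1})$ independent of $\theta$.

\textbf{Step 4: the rollout.} Put
$\rho_k=\exp(-6\sigma^2u^2k^\top\Gamma^{-1}k)=\E e^{iuk\cdot\zeta}$ and
$\varphi=\theta+t'\omega$. Before projection, the forecast is
\[
  \sum_ka_k\rho_ke^{ik\cdot(\varphi+u\zeta_N)}+o_P(1).
\]
The sum is an average of values of $g$. It lies in the unit ball, so the
projection has no effect in the limit. The target is $g(\varphi)$, with
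$\varphi$ uniform. By Parseval's identity, the squared error tends to
\[
  \sum_k|a_k|^2\,\E\bigl|\rho_ke^{iuk\cdot\zeta}-1\bigr|^2
  =\sum_k|a_k|^2(1-\rho_k^2).
\]
Averaging over the conserved parameters gives $R_\stat(u)$.

\textbf{Step 5: the symbolic lower bound.} Fix $A>0$ and cut $\R^{d'}$ into
cubes of side $AN^{-3/2}$. Reveal to the symbolic model the angle $\theta$, any
further conserved parameters, and the centre $\lambda_0$ of the cube containing
$\lambda$. This can only lower its error. Let
$\gamma=N^{3/2}(\lambda-\lambda_0)$. The density of $\lambda$ is the $L^1$ limit
of its averages over the cubes. Up to $o(1)$ in total variation, $\gamma$ is
therefore uniform on $[-A/2,A/2]^{d'}$ and independent of everything revealed.

Outside an event of arbitrarily small probability, $\lambda_0$ stays in a
compact set on which $\omega$ and $g$ are smooth and $J^\top\Gamma J$ is
invertible. From now on, evaluate $\omega$, $g$, $J$ and $\Gamma$ at
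$\lambda_0$. Taylor's formula gives, for $|s|\le h$,
\[
  x_s=g(\theta+s\omega)+N^{-3/2}s\,\partial g(\theta+s\omega)J\gamma+O(1/N),
  \qquad
  x_{t'}=g(\theta+t'\omega+uJ\gamma)+o(1).
\]
The remainders in the record have $\ell^2$ norm $O(N^{-1/2})$. Dropping them
changes its law by $o(1)$ in total variation.

What remains is a linear Gaussian model for $\gamma$. Let $I_N$ be its
information matrix. Moving $\lambda$ to $\lambda_0$ changes both sides of
\eqref{eq:info} by $o(1)$. So $I_N-I\to0$ in probability, where
$I=J^\top\Gamma J/(12\sigma^2)$. The least squares estimate $\hat\gamma$ has
law $\mathcal N(\gamma,I_N^{-1})$, and the posterior of $\gamma$ is
$\mathcal N(\hat\gamma,I_N^{-1})$ conditioned on the cube.

Let $o_A(1)$ denote a quantity that vanishes as $N\to\infty$ and then
$A\to\infty$. With probability $1-o_A(1)$, the estimate $\hat\gamma$ lies inside
the cube at distance at least $\sqrt A$ from its boundary. So the posterior is
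within $o_A(1)$ of $\mathcal N(\hat\gamma,I^{-1})$ in expected total variation.
The least squared error is the expected posterior variance of the target, and
therefore equals
\[
  \E\,\mathcal V(\theta+t'\omega+uJ\hat\gamma)+o_A(1),\qquad
  \mathcal V(\varphi)=\operatorname{Var}g(\varphi+uJ\zeta'),\quad
  \zeta'\sim\mathcal N(0,I^{-1}).
\]
Here $\operatorname{Var}$ is the trace of the covariance. The matrix $I$ does
not depend on $\theta$, so $\hat\gamma$ is independent of $\theta$ up to $o(1)$
in total variation. The argument of $\mathcal V$ is thus asymptotically uniform,
and
\[
  \int\mathcal V(\varphi)\,d\varphi
  =\sum_k|a_k|^2\bigl(1-e^{-u^2k^\top JI^{-1}J^\top k}\bigr).
\]
This is bounded and continuous in $\lambda_0$. Its expectation tends to
$R_\sym(u)$, which proves the lower bound.

\textbf{Step 6: the horizons.} The limit in Step~4 holds along every sequence
of lead times with $t/N^{3/2}$ convergent. It is therefore uniform for bounded
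$t/N^{3/2}$. As $R_\stat$ is continuous and strictly increasing,
$T^*_\stat(N)/N^{3/2}\to u_\delta$. Step~5 gives
$\limsup T^*_\sym(N)/N^{3/2}\le R_\sym^{-1}(\delta^2)$ whenever the right side
is defined. Optimality of the symbolic model gives $T^*_\sym\ge T^*_\stat$.
When $d'=d$, the ratio therefore tends to one.

Finally, $\sum_k|a_k|^2k^\top\Pi k=\operatorname{tr}(\Gamma\Pi)$. This equals
$d$ for $\Pi=\Gamma^{-1}$ and $d'$ for $\Pi=J(J^\top\Gamma J)^{-1}J^\top$. By
dominated convergence, $R_\stat(u)\sim12\sigma^2d\,u^2$ and
$R_\sym(u)\sim12\sigma^2d'u^2$ as $u\to0$. The two statements about small
$\delta$ follow. $\square$

\begin{thebibliography}{99}\small

\bibitem{dobrin} S.~Dobrin and L.~Chmiel. Identifiability without Gaussianity:
symbolic world models and near-infinite temporal consistency. arXiv:2606.12471
(2026).

\bibitem{klindt} D.~Klindt, Y.~LeCun and R.~Balestriero. When does LeJEPA learn
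a world model? arXiv:2605.26379 (2026).

\bibitem{katok} A.~Katok and J.-P.~Thouvenot. Slow entropy type invariants and
smooth realization of commuting measure-preserving transformations.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997).

\bibitem{ferenczi} S.~Ferenczi. Measure-theoretic complexity of ergodic
systems. \emph{Israel J. Math.} 100 (1997).

\bibitem{poschel} J.~P\"oschel. Integrability of Hamiltonian systems on Cantor
sets. \emph{Comm. Pure Appl. Math.} 35 (1982).

\bibitem{lorenz} E.~N.~Lorenz. Atmospheric predictability as revealed by
naturally occurring analogues. \emph{J. Atmos. Sci.} 26 (1969).

\bibitem{ornstein} D.~Ornstein. Guessing the next output of a stationary
process. \emph{Israel J. Math.} 30 (1978).

\bibitem{sharan} V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant. Prediction with
a short memory. \emph{STOC} (2018).

\bibitem{juditsky} A.~Juditsky, P.~Rigollet and A.~B.~Tsybakov. Learning by
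mirror averaging. \emph{Ann. Statist.} 36 (2008).

\bibitem{weinberger} M.~J.~Weinberger and E.~Ordentlich. On delayed prediction
of individual sequences. \emph{IEEE Trans. Inform. Theory} 48 (2002).

\bibitem{ziv} J.~Ziv and A.~Lempel. A universal algorithm for sequential data
compression. \emph{IEEE Trans. Inform. Theory} 23 (1977).

\bibitem{kolmogorov} A.~N.~Kolmogorov and V.~M.~Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Mat. Nauk} 14 (1959).

\bibitem{mcgoff} K.~McGoff and A.~B.~Nobel. Empirical risk minimization and
complexity of dynamical models. \emph{Ann. Statist.} 48 (2020).

\bibitem{mauduit} C.~Mauduit and C.~G.~Moreira. Complexity of infinite
sequences with zero entropy. \emph{Acta Arith.} 142 (2010).

\bibitem{viswanath} D.~Viswanath, X.~Liang and K.~Serkh. Metric entropy and the
optimal prediction of chaotic signals. \emph{SIAM J. Appl. Dyn. Syst.} 12
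(2013).

\bibitem{kim} S.-J.~Kim. Initial-state precision as a predictive resource: from
tori to strange nonchaotic attractors and chaos. arXiv:2609.38674 (2026).

\bibitem{kolic} B.~Kolic, J.~Sabuco and J.~D.~Farmer. Estimating initial
conditions for dynamical systems with incomplete information. arXiv:2109.06825
(2021).

\bibitem{jacobs} K.~Jacobs and M.~Keane. 0-1-sequences of Toeplitz type.
\emph{Z. Wahrsch. Verw. Gebiete} 13 (1969).

\bibitem{furstenberg} H.~Furstenberg. Strict ergodicity and transformation of
the torus. \emph{Amer. J. Math.} 83 (1961).

\bibitem{hannan} E.~J.~Hannan. The estimation of frequency. \emph{J. Appl.
Probab.} 10 (1973).

\bibitem{quinn} B.~G.~Quinn and P.~J.~Thomson. Estimating the frequency of a
periodic function. \emph{Biometrika} 78 (1991).

\bibitem{golubev} G.~K.~Golubev. Estimating the period of a signal of unknown
shape corrupted by white noise. \emph{Problems Inform. Transmission} 24 (1988).

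\bibitem{hall} P.~Hall, J.~Reimann and J.~Rice. Nonparametric estimation of a
periodic function. \emph{Biometrika} 87 (2000).

\bibitem{gassiat} E.~Gassiat and C.~L\'evy-Leduc. Efficient semiparametric
estimation of the periods in a superposition of periodic functions with unknown
shape. \emph{J. Time Ser. Anal.} 27 (2006).

\bibitem{laskar} J.~Laskar. Frequency analysis for multi-dimensional systems.
Global dynamics and diffusion. \emph{Physica D} 67 (1993).

\bibitem{lange} H.~Lange, S.~L.~Brunton and J.~N.~Kutz. From Fourier to
Koopman: spectral methods for long-term time series prediction. \emph{J. Mach.
Learn. Res.} 22 (2021).

\end{thebibliography}

\end{document}
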